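\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jet}{\operatorname{jet}}

\title{On Distortion-Free Embeddings of Statistical Distance Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Kullback-Leibler divergence is asymmetric in general, yet it is exactly symmetric on several families of continuous distributions. We ask how large a set of histograms with this property can be, and what geometry it can carry. We first consider the R\'enyi divergences of order $a\in(0,1]$, which include the Bhattacharyya distance ($a=\frac12$) and the Kullback-Leibler divergence ($a=1$). We prove that the divergence of order $a$ is symmetric on some infinite set of histograms over a finite alphabet if and only if $a$ is a rational number other than $1$. For all remaining orders, a symmetric set of $d$-bin histograms has at most $2^{O(d^2)}$ members. We then show that any $n$ points in $k<n$ dimensions under a squared Mahalanobis distance can be embedded into the Kullback-Leibler divergence with no distortion at all, using $O(\sqrt{nk})$ bins. The finiteness theorem yields a matching $\Omega(\sqrt{nk})$ lower bound for almost every point set. In comparison, $k+1$ bins suffice for any distortion greater than $1$.
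\end{abstract}

\section{Introduction}
\label{intro}

Histograms are often compared using statistical distance measures, whereas most geometric algorithms expect a metric. Bhattacharya, Kar and Pal~\cite{bkp} studied the distortion incurred in passing from the former to the latter. One of their tools is the notion of $\gamma$-relaxed symmetry, which asks that exchanging two points change their distance by at most $\gamma$. They showed that a failure of relaxed symmetry forces distortion, and they exhibited histograms on which the Kullback-Leibler divergence is far from symmetric.

In this paper we look at the opposite extreme, $\gamma=0$. \emph{How large can a set of histograms be if the divergence is exactly symmetric on it, and which distances can such a set realize?} Only on these sets can the divergence, or its square root, be a metric. They are also the only possible images of a distortion-free embedding of a symmetric distance measure.

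For continuous distributions, large symmetric families are well known. The Kullback-Leibler divergence between Gaussians with a common covariance is half the squared Mahalanobis distance between their means. Nielsen and Okamura~\cite{cauchy} proved that every $f$-divergence is symmetric on the Cauchy family and on each location family with an even density. A Bregman divergence that is symmetric on its whole domain must be quadratic~\cite{bnn}, but this fact says nothing about curves or finite sets in the probability simplex. Work on embeddings into a low-dimensional simplex~\cite{kpv,akmvv} allows distortion $1+\epsilon$ and uses the nearly Euclidean region around the uniform distribution. We know of no earlier bounds on the size of exactly symmetric sets of histograms, or on the number of bins needed to represent Mahalanobis distances exactly.

Our finiteness proofs use the method of Ax~\cite{ax} from transcendence theory. Ax's theorem was recently used to prove that Gaussian mixtures have finitely many modes; see Am\'endola and Rodriguez~\cite{ar} and Okuno~\cite{okuno}, who credits the idea to Wang. The equations arising there resemble ours for $a=1$, and Theorem~\ref{kl-finite} should be regarded as a relative of those results. The irrational orders need a further argument, which combines Galois conjugation with the positivity of probabilities. Our embedding borrows the block construction by which neural networks with two hidden layers memorize $n$ points using $O(\sqrt n)$ units~\cite{huang,ysj}. Square-root bounds of a similar flavor are known for the nonnegative rank of distance matrices~\cite{shitov} and the extension complexity of cyclic polygons~\cite{ksz}.\\

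\noindent
\textbf{Our Contributions}: Section~\ref{prelim} collects the definitions and the published results that we use. In Section~\ref{chernoff}, we prove that a R\'enyi divergence of order $a\in(0,1)$ is symmetric on an infinite set of histograms precisely when $a$ is rational. If $a$ has denominator $s$, then $s+1$ bins support a whole circle on which the square root of the divergence is a metric.

In Section~\ref{kl}, we show that the Kullback-Leibler divergence behaves like an irrational order. We also determine, up to a factor of $O(\sqrt d)$, the largest number of $d$-bin histograms on which it is a metric. In Section~\ref{qfd}, we prove that $\Theta(\sqrt{nk})$ bins are necessary and sufficient to embed $n$ points of $\R^k$ under a squared quadratic form distance into the Kullback-Leibler divergence without distortion. Section~\ref{conclude} lists what remains open.

\section{Preliminaries}
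\label{prelim}

Let $\Delta_d$ be the set of histograms $P=(p_1,\dots,p_d)$ with all $p_i>0$ and $\sum_i p_i=1$. Powers and logarithms of vectors are taken coordinatewise. For $0<a<1$, the R\'enyi divergence of order $a$ is
\[
D_a(P,Q)=\frac{1}{a-1}\ln\sum_{i=1}^d p_i^aq_i^{1-a},
\]
and its limit at $a=1$ is $D_1(P,Q)=KL(P,Q)=\sum_i p_i\ln(p_i/q_i)$.

\begin{definition}[Symmetric set]
A set $S\subseteq\Delta_d$ is \emph{$a$-symmetric} if $D_a(P,Q)=D_a(Q,P)$ for all $P,Q\in S$.
\end{definition}

\begin{definition}[Distortion-free embedding]
Let $\rho$ and $\sigma$ be distance measures on sets $X$ and $Y$. A map $f:X\to Y$ is \emph{distortion-free} if there is an $r>0$ with $\sigma(f(x),f(y))=r\cdot\rho(x,y)$ for all $x,y\in X$.
\end{definition}

These are the $0$-relaxed symmetry and the $1$-embeddings of~\cite{bkp}. Excluding empty bins does not affect our two main results. An infinite set of $d$-bin histograms has infinitely many members with the same support, and histograms at finite Kullback-Leibler divergence from each other in both directions have equal supports.

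We need three published tools. The first is a special case of Khovanskii's bound.

\begin{theorem}[\cite{khov}; see {\cite[Corollary 3.3]{gv}}]
\label{khovanskii}
There is a number $N_d=2^{O(d^2)}$ with the following property. Consider any system of polynomial equations of degree at most $2$ in $u_1,\dots,u_d$ and in the exponentials of $2d$ real linear forms in $u$. Its solution set in $\R^d$ has at most $N_d$ connected components.
\end{theorem}

A set or map is \emph{definable} if it is described by a first-order formula over the reals using $+$, $\cdot$, $<$, $\exp$ and real constants.

\begin{theorem}[\cite{wilkie}; see {\cite[Chapter 4]{vdd}}]
\label{tame}
Every definable subset of $\R$ is a finite union of points and intervals. Definable sets have a dimension, which agrees with the usual one on manifolds. The image of a set under a definable map has at most the dimension of the set, with equality if the fibers are finite. A definable subset of $\R^N$ of dimension less than $N$ has measure zero.
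\end{theorem}

For the third tool, let $\M$ be the field of fractions of the real analytic functions on an open interval $I$. Let $\Omega$ be its space of K\"ahler differentials over $\R$. This is the $\M$-vector space generated by symbols $\dd f$, subject only to the $\R$-linearity of $\dd$ and the product rule. Thus $\Omega$ sees only algebraic relations, and $\dd(\ln f)$ differs in general from $\dd f/f$. Ordinary differentiation gives an $\M$-linear map $\iota:\Omega\to\M$ with $\iota(\dd f)=f'$. We call a form \emph{logarithmic} if it equals $\sum_j c_j\,\dd y_j/y_j+\dd v$ with $c_j\in\R$ and $y_j,v\in\M$.

\begin{lemma}[Ax~\cite{ax}, Rosenlicht~\cite{ros}]
\label{ax}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\eta_1,\dots,\eta_d$ be logarithmic forms in the kernel of $\iota$. Their spans over $\R$ and over $\M$ have the same dimension. Moreover, if $\sum_i f_i\eta_i=0$ with all $f_i$ analytic, then $\sum_i f_i(t)\eta_i=0$ for each fixed $t\in I$.
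\item[(ii)] If $\sum_j c_j\,\dd y_j/y_j+\dd v=0$ with $c_j\in\R$, then $v$ is constant. If in addition the forms $\dd y_j/y_j$ are linearly independent over $\Q$, then all $c_j=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The Lie derivative $f\,\dd g\mapsto f'\,\dd g+f\,\dd(g')$ sends a logarithmic form $\eta$ to $\dd(\iota\eta)$, so it kills each $\eta_i$. Take an $\R$-basis of the span of the $\eta_i$. If it satisfied a nontrivial relation over $\M$, we could take a shortest one, normalize one coefficient to $1$ and apply the Lie derivative. Minimality would force all coefficients to be constant, which is impossible. The second claim follows by expanding the $\eta_i$ in this basis.

(ii) Proposition 4 of~\cite{ros} states that if the $c_j$ are linearly independent over $\Q$, then $v$ and all $y_j$ are algebraic over $\R$, hence constant. In general, write $c_j=\sum_l n_{jl}\gamma_l$ with integers $n_{jl}$ and $\Q$-independent reals $\gamma_l$, and apply that proposition to the functions $\prod_j y_j^{n_{jl}}$.
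\end{proof}

\section{The Chernoff Class of Distance Measures}
\label{chernoff}

The sum $\sum_i p_i^aq_i^{1-a}$ is the Chernoff coefficient of $P$ and $Q$. At $a=\frac12$ it is the Bhattacharyya coefficient, so $D_{1/2}$ is twice the Bhattacharyya distance and is symmetric everywhere. We now determine the orders at which an infinite symmetric set survives.

\subsection{The Lagrangian Lift Technique}

Equip $\R^{2d}$ with the symplectic form $\omega((X,Y),(X',Y'))=\langle X,Y'\rangle-\langle X',Y\rangle$. A subspace is \emph{Lagrangian} if it has dimension $d$ and $\omega$ vanishes on it. Every subspace on which $\omega$ vanishes lies in a Lagrangian one, and the Lagrangian subspaces form a real algebraic manifold of dimension $d(d+1)/2$.

\begin{definition}[Lift]
For $P\in\Delta_d$ and $a<1$, let $\Lambda_a(P)=(P^a,P^{1-a})$. For $a=1$, let
\[
\Lambda_1(P)=\bigl(P,\ \ln P+\langle P,\ln P\rangle\mathbf{1}\bigr),
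\]
where $\mathbf 1$ is the all-ones vector. For a Lagrangian subspace $L$, let $S_a(L)=\{P\in\Delta_d:\Lambda_a(P)\in L\}$.
\end{definition}

\begin{lemma}
\label{lift}
Let $0<a\le1$.
\begin{enumerate}
\item[(i)] A subset of $\Delta_d$ is $a$-symmetric if and only if it is contained in some $S_a(L)$.
\item[(ii)] If $S_a(L)$ has more than $N_d$ points, then it contains a nonconstant analytic arc $P(t)$, $t\in I$.
\item[(iii)] For such an arc, the functions $(X,Y)=\Lambda_a(P(t))$ satisfy $\sum_i(X_i\,\dd Y_i-Y_i\,\dd X_i)=0$ in $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $a<1$, the number $\omega(\Lambda_a(P),\Lambda_a(Q))$ is the difference of the two Chernoff coefficients. For $a=1$ it is $KL(Q,P)-KL(P,Q)$. Hence a set is symmetric exactly when $\omega$ vanishes on the span of its lift, which proves (i).

Theorem~\ref{khovanskii} applies to $S_a(L)$ in the coordinates $u=\ln P$. If there are more than $N_d$ points, then some component is not a single point, so $S_a(L)$ has a non-isolated point. The curve selection lemma for real analytic sets gives (ii).

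For (iii), write $(X,Y)=\sum_j f_jv_j$, where $v_1,\dots,v_d$ is a basis of $L$ and $f_j\in\M$. The form in question is $\sum_{j,l}\omega(v_j,v_l)f_j\,\dd f_l=0$.
\end{proof}

\subsection{Finiteness for Irrational Orders}

The idea is to count, in two ways, the independent forms among the logarithmic differentials of $p_i$ and $p_i^a$. Irrationality shows that more than half of them remain independent over $\M$. Symmetry and positivity show that at most half do.

\begin{theorem}
\label{irrational}
If $a\in(0,1)$ is irrational, then every $a$-symmetric subset of $\Delta_d$ has at most $N_d=2^{O(d^2)}$ points.
\end{theorem}
\begin{proof}
Suppose not, and take the arc given by Lemma~\ref{lift}, with $X_i=p_i^a$ and $Y_i=p_i^{1-a}$. From $\sum_iX_iY_i=1$ we get $\sum_i(X_i\,\dd Y_i+Y_i\,\dd X_i)=0$. Together with Lemma~\ref{lift}(iii), this gives $\sum_ip_i\,\dd X_i/X_i=0$. Since also $\sum_i\dd p_i=0$, we have
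\begin{equation}
\label{relation}
\sum_{i=1}^d p_i\eta_i=0,\qquad\text{where }\ \eta_i=\frac{\dd X_i}{X_i}-a\,\frac{\dd p_i}{p_i}.
\end{equation}
The forms $\eta_i$ are logarithmic and lie in the kernel of $\iota$.

Let $\theta=(\theta_1,\dots,\theta_m)^T$ be a maximal $\Q$-independent subfamily of the $2d$ forms $\dd p_i/p_i$ and $\dd X_i/X_i$. By Lemma~\ref{ax}(ii), it is independent over $\R$. There are rational $d\times m$ matrices $A,B$ with
\[
(\dd p_i/p_i)_i=A\theta,\qquad(\dd X_i/X_i)_i=B\theta.
\]
Put $C=B-aA$ and $e=\operatorname{rank}C$, so that $(\eta_i)_i=C\theta$. We need two facts about these matrices.

First, $e\ge m/2$. Choose a complex number $a'\ne a$ that satisfies the same rational polynomial equations as $a$. This is a Galois conjugate if $a$ is algebraic, and any other transcendental number otherwise. Comparing minors shows that $B-a'A$ also has rank $e$. A complex vector in the kernels of both $B-aA$ and $B-a'A$ is killed by $A$ and by $B$. It is therefore zero, because the rows of $A$ and $B$ include all $m$ unit vectors. Hence $2(m-e)\le m$.

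Second, $C=AG$ for some real matrix $G$. Let $c$ be an integer vector with $c^TA=0$. Then $\prod_ip_i^{c_i}$ is constant. So is its $a$-th power $\prod_iX_i^{c_i}$, and therefore $c^TB=0$. Since the left kernel of $A$ is spanned by integer vectors, the column space of $A$ contains that of $B$, and hence that of $C$.

Now let $\mu$ be the dimension of the span of $\theta_1,\dots,\theta_m$ over $\M$. By Lemma~\ref{ax}(i), the $\eta_i$ span an $e$-dimensional subspace of it, on which $\iota$ vanishes. As the arc is nonconstant, $\iota(\dd p_i/p_i)\neq0$ for some $i$. Thus
\begin{equation}
\label{many}
\mu\ge e+1>m/2.
\end{equation}

On the other hand, applying Lemma~\ref{ax}(i) to~\eqref{relation} gives $P(t)^TC\theta=0$ for each fixed $t$. Since the $\theta_j$ are independent over $\R$, it follows that $C^TP(t)=0$ identically. Applying $\dd$ to this identity yields
\[
C^T\operatorname{diag}(P)A\,\theta=0.
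\]
The matrix $C^T\operatorname{diag}(P)AG=C^T\operatorname{diag}(P)C$ has rank $e$ at every $t$, because all $p_i(t)$ are positive. So $C^T\operatorname{diag}(P)A$ has rank at least $e$ over $\M$. We have found $e$ independent relations among the $\theta_j$, and therefore $\mu\le m-e\le m/2$. This contradicts~\eqref{many}.
\end{proof}

\subsection{A Metric Circle for Rational Orders}

For a rational order we can sample a location family on the circle in such a way that the sampling makes no error.

\begin{theorem}
\label{rational}
Let $a=q/s$ with integers $0<q<s$. Then $\Delta_{s+1}$ contains a simple closed curve that is $a$-symmetric and on which $\sqrt{D_a}$ is a metric.
\end{theorem}
\begin{proof}
For a small $\delta>0$, let $f(\phi)=1+\delta\cos\phi$ and
\[
R(\tau)=\frac1{2\pi}\int_0^{2\pi}f(\phi+\tau)^qf(\phi)^{s-q}\,d\phi.
\]
Since $f$ is even, so is $R$, and $R$ is a polynomial in $\delta$ and $\cos\tau$. Define
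\[
p_j(t)=\frac{f\bigl(t+2\pi j/(s+1)\bigr)^s}{(s+1)R(0)},\qquad j=1,\dots,s+1.
\]
The average of a trigonometric polynomial of degree at most $s$ over $s+1$ equally spaced points equals its mean over the circle. Hence
\[
\sum_j p_j(t)^ap_j(t')^{1-a}=R(t-t')/R(0).
\]
This shows that each $P(t)$ is a histogram and that the curve is $a$-symmetric.

Next, $R(0)-R(\tau)$ is $\delta^2(1-\cos\tau)$ times a polynomial in $\cos\tau$ and $\delta$ that equals $q(s-q)/2$ when $\delta=0$. So for $0\le\tau\le2\pi$,
\[
\sqrt{D_a(P(\tau),P(0))}=\delta\sin(\tau/2)\,H(\cos\tau,\delta),
\]
where $H$ is analytic near $[-1,1]\times\{0\}$ and $H(\cdot,0)$ is a positive constant. The second derivative of the right side with respect to $\tau$ is $\delta\sin(\tau/2)\bigl(-H/4+O(\delta)\bigr)$. For small $\delta$, the right side is therefore concave, positive on $(0,2\pi)$ and symmetric about $\pi$. Thus $\sqrt{D_a}$ is a nondecreasing concave function of the arc distance between the parameters, and it vanishes only at distance zero. It follows that it is a metric.
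\end{proof}

The number of bins has to grow with the denominator.

\begin{corollary}
For each $d$, only finitely many $a\in(0,1)$ admit an infinite $a$-symmetric subset of $\Delta_d$.
\end{corollary}
\begin{proof}
The set of orders that admit an $a$-symmetric set of $N_d+1$ points in $\Delta_d$ is definable. By Theorem~\ref{irrational} it contains no interval, so by Theorem~\ref{tame} it is finite.
\end{proof}

\section{The Kullback-Leibler Divergence}
\label{kl}

Although $1$ is rational, the circles of Theorem~\ref{rational} have no counterpart at $a=1$. Thus no family on a finite alphabet can play the role of the Gaussian location family or the Cauchy family.

\subsection{Finiteness of Symmetric Sets}

\begin{theorem}
\label{kl-finite}
Every subset of $\Delta_d$ on which the Kullback-Leibler divergence is symmetric has at most $N_d=2^{O(d^2)}$ points.
\end{theorem}
\begin{proof}
Suppose not, and take the arc given by Lemma~\ref{lift}. Put $u_i=\ln p_i$ and $h=\sum_ip_iu_i$. Using Lemma~\ref{lift}(iii) and $\sum_ip_i=1$, we get
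\[
0=\sum_i\bigl(p_i\,\dd(u_i+h)-(u_i+h)\,\dd p_i\bigr)
=\sum_ip_i\,\dd u_i+\dd h-\sum_iu_i\,\dd p_i=2\sum_ip_i\,\dd u_i.
\]
Hence $\sum_ip_i\eta_i=0$, where the forms $\eta_i=\dd u_i-\dd p_i/p_i$ are logarithmic and lie in the kernel of $\iota$. Fix $t_0\in I$ and let $c=P(t_0)$. Lemma~\ref{ax}(i) gives
\[
\dd\Bigl(\sum_ic_iu_i\Bigr)-\sum_ic_i\frac{\dd p_i}{p_i}=0.
\]
By Lemma~\ref{ax}(ii), the function $\sum_ic_iu_i$ is constant. So $KL(P(t_0),P(t))$ is constant in $t$, and therefore zero. This means that the arc is constant, a contradiction.
\end{proof}

Theorems~\ref{irrational}, \ref{rational} and~\ref{kl-finite} combine into our first main result.

\begin{corollary}
\label{dichotomy}
For $a\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D_a$ is symmetric on an infinite subset of some $\Delta_d$.
\item[(ii)] $\sqrt{D_a}$ is a metric on an infinite subset of some $\Delta_d$.
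\item[(iii)] $a$ is rational and $a\ne1$.
\end{enumerate}
\end{corollary}

\subsection{Bounds on the Size of Metric Sets}

Symmetric sets can nevertheless be exponentially large, even when the triangle inequality is imposed as well. In that case a classical result gives a nearly matching upper bound. A set is \emph{antipodal} if, for any two of its points, some linear functional that is nonconstant on the set attains its maximum at one and its minimum at the other. Danzer and Gr\"unbaum~\cite{dg} proved that an antipodal set in $\R^m$ has at most $2^m$ points.

\begin{theorem}
\label{metric}
The largest subset of $\Delta_d$ on which the Kullback-Leibler divergence is a metric has at least $\binom{d}{\lfloor d/2\rfloor}$ and at most $2^{d-1}$ points.
\end{theorem}
\begin{proof}
Let $c=1/(d+\lfloor d/2\rfloor)$. For each set $U$ of $\lfloor d/2\rfloor$ bins, let $P_U$ equal $2c$ on $U$ and $c$ elsewhere. Then $KL(P_U,P_V)=|U\setminus V|\,c\ln2$, which is a multiple of the Hamming metric.

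For the upper bound, let $Q\ne R$ belong to a metric set and put $\ell(P)=\langle P,\ln Q-\ln R\rangle$. For every $P$ in the set,
\[
\ell(Q)-\ell(P)=KL(P,Q)+KL(Q,R)-KL(P,R)\ge0.
\]
Exchanging $Q$ and $R$ gives $\ell(P)\ge\ell(R)$. Since $\ell(Q)>0>\ell(R)$, the set is antipodal. It lies in an affine space of dimension $d-1$, and the bound follows.
\end{proof}

\section{The Class of Quadratic Form Distance Measures}
\label{qfd}

A positive definite matrix $W$ defines the squared quadratic form distance $(x-y)^TW(x-y)$ on $\R^k$. The squared Mahalanobis distance is the standard example. After a linear change of coordinates we may assume that the distance is $\|x-y\|^2$. By Theorem~\ref{kl-finite}, no fixed number of bins can represent all finite point sets exactly, even on a line. Our second main result determines the number required.

\begin{theorem}
\label{main}
For $1\le k<n$, let $d(n,k)$ be the least $d$ such that every $n$-point subset of $\R^k$ under a squared quadratic form distance has a distortion-free embedding into $(\Delta_d,KL)$. Then
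\[
\sqrt{nk}-1\ \le\ d(n,k)\ \le\ 11\sqrt{n(k+1)}+4.
\]
The lower bound holds for Lebesgue-almost every $n$-point set.
\end{theorem}

\subsection{Lower Bound on the Number of Bins}

Finiteness implies that a symmetric configuration has only $O(d^2)$ degrees of freedom, however many points it contains.

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Consider the definable set of tuples $(L,r,P_1,\dots,P_n)$ in which $L$ is Lagrangian, $r>0$ and all $P_i\in S_1(L)$. By Theorem~\ref{kl-finite}, its projection to $(L,r)$ has finite fibers. Its dimension is therefore at most $d(d+1)/2+1$, and the same bound holds for the set of matrices $\bigl(KL(P_i,P_j)/r\bigr)_{i,j}$ that it produces.

By Lemma~\ref{lift}(i), these matrices include the squared distance matrix of every embeddable configuration. A squared distance matrix determines its configuration up to an isometry of $\R^k$, and the isometry group has dimension $k(k+1)/2$. So the embeddable configurations form a null set in $\R^{nk}$ unless
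\[
\frac{d(d+1)}2+1+\frac{k(k+1)}2\ \ge\ nk.
\]
Since $k+1\le n$, this inequality implies $(d+1)^2\ge d(d+1)+2\ge nk$.
\end{proof}

\subsection{The Smoothing Technique}

For the upper bound we approximate a quadratic program by exponentials, spending one bin on each row. The approximation error is then removed by a fixed point argument.

\begin{definition}[Program]
A \emph{program of size $m$} is a function on $\R^k$ presented as
\[
G(x)=\min_z\left\{\tfrac12\|Ax+Bz+b\|^2:Ez\ge0\right\},
\]
where $B$ is injective and the matrices $B$ and $E$ have $m$ rows in total. The vector $z$ may be empty.
\end{definition}

The minimizer $z(x)$ is unique. Since $G(x)$ is half the squared distance from $Ax+b$ to a closed convex cone, $G$ is continuously differentiable, with $\nabla G(x)=A^T(Ax+Bz(x)+b)$. A sum of programs is a program, and the sizes add.

Fix distinct points $x_1,\dots,x_n\in\R^k$. Put $N=n(k+1)$ and write
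\[
\jet G=\bigl(G(x_i),\nabla G(x_i)\bigr)_{i\le n}\in\R^N.
\]

\begin{lemma}
\label{smooth}
Let $G_c$, for $c$ near $0\in\R^N$, be programs of size $m$ in which $A,B,b$ depend continuously on $c$ and $E$ is fixed. Suppose that $J(c)=\jet G_c$ is continuously differentiable and that $J'(0)$ is invertible. Then there exist $T>0$ and $P_1,\dots,P_n\in\Delta_{m+1}$ such that, for all $i,j$,
\[
T\cdot KL(P_i,P_j)=G_0(x_j)-G_0(x_i)-\langle\nabla G_0(x_i),x_j-x_i\rangle.
\]
\end{lemma}
\begin{proof}
Choose a closed ball $K$ around $0$ so small that $c\mapsto c-J'(0)^{-1}(J(c)-J(0))$ maps $K$ into $\frac12K$. If $\tilde J$ is continuous and uniformly close enough to $J$ on $K$, then $c\mapsto c-J'(0)^{-1}(\tilde J(c)-J(0))$ maps $K$ into itself. By Brouwer's theorem, $\tilde J$ then takes the value $J(0)$. We construct a suitable $\tilde J$ in two steps. If $F(x,z)$ is smooth and each $F(x_i,\cdot)$ has a unique minimizer $z_i$, we write $\jet F=\bigl(F(x_i,z_i),\nabla_xF(x_i,z_i)\bigr)_{i\le n}$.

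For $0<\delta\le1$, let $\varphi_\delta(y)=(e^{\delta y}-1-\delta y)/\delta^2$ and
\[
F_{\delta,c}(x,z)=\sum_l\varphi_\delta\bigl((Ax+Bz+b)_l\bigr)+\sum_l\delta\,e^{-(Ez)_l/\delta}.
\]
This function is strictly convex in $z$. Since $\varphi_\delta(y)\ge|y|-1$ and $B$ is injective, comparison with $z=0$ shows that its minimizers at the points $x_i$ exist and are bounded uniformly in $\delta$ and $c\in K$.

Let $\delta\to0$ and $c\to c_*\in K$ along a sequence. Then $\varphi_\delta(y)\to y^2/2$ and $\varphi_\delta'(y)\to y$ locally uniformly. Substituting the minimizer of the program $G_{c_*}$ shows that the upper limit of $\min_zF_{\delta,c}(x_i,z)$ is at most $G_{c_*}(x_i)$. Any limit point $z_*$ of the minimizers satisfies $Ez_*\ge0$, since otherwise the second sum would be unbounded. As that sum is nonnegative, $z_*$ must be the minimizer of the program. It follows that $\jet F_{\delta,c}\to J(c_*)$. By compactness, $\jet F_{\delta,c}\to J(c)$ uniformly on $K$. We fix a sufficiently small $\delta$.

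We can write $F_{\delta,c}=\sum_{l=1}^me^{\ell_l}+\ell_0$, where $\ell_0,\dots,\ell_m$ are affine in $(x,z)$ and continuous in $c$. Define
\[
\tilde F_c=T\ln\Bigl(1+\frac1T\sum_{l=1}^me^{\ell_l}\Bigr)+\ell_0.
\]
This function is also strictly convex in $z$. As $T\to\infty$, it converges with its derivatives to $F_{\delta,c}$, uniformly for $c\in K$ and bounded $(x,z)$. Hence for large $T$ its minimizers at the points $x_i$ exist, and $\tilde J(c)=\jet\tilde F_c$ is continuous and uniformly close to $J$. We fix such a $T$ and choose $c$ with $\tilde J(c)=J(0)$.

Let $z_i$ minimize $\tilde F_c(x_i,\cdot)$ and put $w_i=(x_i,z_i)$. Let $P_i$ be the histogram proportional to $(T,e^{\ell_1(w_i)},\dots,e^{\ell_m(w_i)})$. Substituting into the definition of $KL$ gives
\[
T\cdot KL(P_i,P_j)=\tilde F_c(w_j)-\tilde F_c(w_i)-\langle\nabla\tilde F_c(w_i),w_j-w_i\rangle.
\]
Since $\nabla_z\tilde F_c(w_i)=0$ and $\jet\tilde F_c=\jet G_0$, this is the required identity.
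\end{proof}

\subsection{An Embedding into the Kullback-Leibler Divergence}

It remains to find a small family of programs whose jets move freely and whose central member is exactly quadratic. We first build a piecewise quadratic family with $n(k+1)$ effective parameters. We then make its central member quadratic by adding the program of the polar cone.

\begin{proof}[Proof of the upper bound in Theorem~\ref{main}]
Let $h=\lceil\sqrt{n(k+1)}\rceil$ and $s=\lceil n/h\rceil$. Add arbitrary points until there are exactly $sh$ distinct ones. Sort them by a linear functional that separates them, and cut the list into $s$ consecutive blocks of $h$ points each.

\emph{Separating the blocks.} For each $\beta=1,\dots,s-1$, consider the affine functions that are negative on the first $\beta$ blocks and positive on the others. They form a nonempty open set, so we can choose among them a basis of the $(k+1)$-dimensional space of affine functions. Call all the chosen functions $f_1,\dots,f_t$, where $t=(k+1)(s-1)$. Writing $y_+=\max(y,0)$, put
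\[
\zeta(x)=\tfrac12\bigl(f_1(x)_+,\dots,f_t(x)_+\bigr).
\]
Let $\mathcal A$ be the space of affine functions on $\R^k\times\R^t$, which has dimension $(k+1)s$. For $\lambda\in\mathcal A$, write $\bar\lambda(x)=\lambda(x,\zeta(x))$. Near the points of any one block, $\bar\lambda$ agrees with a single affine function of $x$. A new basis becomes active each time we pass to the next block. Hence the map that sends $\lambda$ to these $s$ affine functions is a linear bijection. In particular, for $j=1,\dots,h$ we can choose $\lambda_j\in\mathcal A$ such that, in every block, $\bar\lambda_j$ is negative at the first $j-1$ points and positive at the rest.

\emph{Moving the jets.} For $c=(c_1,\dots,c_h)\in\mathcal A^h$ and $\eta\ge0$, define
\[
g_{\eta,c}(x)=\min_{z\in\R^t}\ \frac12\Bigl[\|z\|^2+\sum_{l=1}^t(f_l(x)-z_l)_+^2+\eta\sum_{j=1}^h\bigl((\lambda_j+c_j)(x,z)\bigr)_+^2\Bigr].
\]
The parameter $c$ has $(k+1)sh$ coordinates, as does the jet. When $\eta=0$, the minimizer is $\zeta(x)$. At a data point with $z=\zeta(x)$ and $c=0$, no argument of a positive part is zero, so the objective is a polynomial nearby, with a positive definite Hessian in $z$. By the implicit function theorem and convexity, $g_{\eta,c}(x)$ is analytic in $(\eta,c,x)$ for small $\eta\ge0$, small $c$ and $x$ near a data point. Its expansion in $\eta$ is
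\[
g_{\eta,c}(x)=g_{0,0}(x)+\frac\eta2\sum_{j=1}^h\bigl(\bar\lambda_j(x)+\bar c_j(x)\bigr)_+^2+O(\eta^2).
\]
The derivative of $c\mapsto\jet g_{\eta,c}$ at $c=0$ is therefore $\eta(\Phi+O(\eta))$, where
\[
\Phi(c)=\jet\sum_{j=1}^h(\bar\lambda_j)_+\,\bar c_j.
\]

We claim that the linear map $\Phi$ is invertible. Suppose that $\Phi(c)=0$ and fix a block. Near its first point only the term $j=1$ is present, and $\bar\lambda_1>0$ there. So the value and the gradient of $\bar c_1$ vanish at that point, and the affine function representing $\bar c_1$ on the block is zero. The second point then gives the same conclusion for $\bar c_2$, and so on. Doing this in every block shows that $c=0$. We can thus fix a small $\eta>0$ for which the derivative is invertible. From now on we write $g_c$ for $g_{\eta,c}$.

\emph{Restoring the quadratic.} Since $y_+^2=\min_{\sigma\ge0}(y+\sigma)^2$, we have
\[
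g_c(x)=\min\left\{\tfrac12\|A_cx+B_cz+b_c+(0,\sigma)\|^2:z\in\R^t,\ \sigma\in\R^{t+h},\ \sigma\ge0\right\}.
\]
Here the vector inside the norm has $2t+h$ coordinates, the first $t$ of which are $z$. Its dependence on $(z,\sigma)$ is injective, so $g_c$ is a program of size $3t+2h$.

Let $y(x)=A_0x+b_0$. Then $g_0(x)=\frac12\operatorname{dist}(y(x),\mathcal K)^2$ for the polyhedral cone $\mathcal K=\{-B_0z-(0,\sigma):\sigma\ge0\}$. Its polar cone is
\[
\mathcal K^\circ=\{w\in\ker B_0^T:\text{the last $t+h$ coordinates of $w$ are nonnegative}\}.
\]
Choosing a basis of $\ker B_0^T$ shows that $\hat g(x)=\frac12\operatorname{dist}(y(x),\mathcal K^\circ)^2$ is also a program of size $3t+2h$. Moreau's decomposition~\cite{moreau} states that $\operatorname{dist}(y,\mathcal K)^2+\operatorname{dist}(y,\mathcal K^\circ)^2=\|y\|^2$ for every closed convex cone. Hence
\[
g_0(x)+\hat g(x)=\tfrac12\|A_0x+b_0\|^2.
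\]
Choose $\rho>\|A_0\|^2$ and a $k\times k$ matrix $V$ with $V^TV=\rho I-A_0^TA_0$. Set
\[
G_c(x)=g_c(x)+\hat g(x)+\tfrac12\|Vx\|^2.
\]
These programs have size $6t+4h+k$ and satisfy the hypotheses of Lemma~\ref{smooth}. Moreover, $G_0(x)$ equals $\frac\rho2\|x\|^2$ plus an affine function. The lemma therefore provides histograms with $6t+4h+k+1$ bins such that
\[
KL(P_i,P_j)=\frac{\rho}{2T}\,\|x_i-x_j\|^2\qquad\text{for all }i,j.
\]
Each of $t$, $h-1$ and $k+1$ is at most $\sqrt{n(k+1)}$, which gives the stated bound.
\end{proof}

\noindent
\textbf{Interpreting the Bounds}: The dependence on $n$ is entirely the price of exactness. If any distortion greater than $1$ is allowed, then $k+1$ bins suffice. As in~\cite{akmvv}, one places a shrunken copy of the point set around the uniform histogram, where $KL(P,Q)=(1+o(1))\frac{k+1}2\|P-Q\|^2$.

The square root in Theorem~\ref{main} is special to the order $a=1$. A distortion-free embedding into $(\Delta_d,D_a)$ with $a<1$ would give
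\[
\langle P_i^a,P_j^{1-a}\rangle=e^{-(1-a)r\|x_i-x_j\|^2}.
\]
The matrix on the left has rank at most $d$, while a Gaussian kernel matrix on distinct points is nonsingular. So every order below $1$, including the Bhattacharyya distance, needs at least $n$ bins.

\section{Conclusions}
\label{conclude}

Whether a R\'enyi divergence of order at most $1$ can be symmetric on infinitely many histograms is decided by the arithmetic of its order. For the Kullback-Leibler divergence all symmetric sets are finite, and symmetric configurations have only $O(d^2)$ degrees of freedom. A constant fraction of that freedom can be used to represent arbitrary Euclidean point sets, which leads to the tight bound of $\Theta(\sqrt{nk})$ bins.

Our embedding is an existence result. Its scale factor and its smallest bin masses may be extremely small, and we do not know whether the same number of bins suffices for the constrained histograms of~\cite{bkp}. We also leave open the gap between $\binom d{\lfloor d/2\rfloor}$ and $2^{O(d^2)}$ for the largest set on which the Kullback-Leibler divergence is symmetric. Finally, the proof of Theorem~\ref{irrational} applies unchanged to irrational orders above $1$, but we have not settled the rational orders above $1$, such as the order $2$ that corresponds to the $\chi^2$ divergence.

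\begin{thebibliography}{99}
\small

\bibitem{akmvv} A.~Abdullah, R.~Kumar, A.~McGregor, S.~Vassilvitskii and S.~Venkatasubramanian. Sketching, embedding, and dimensionality reduction for information spaces. arXiv:1503.05225, 2015.

\bibitem{ar} C.~Am\'endola and J.~I.~Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.

\bibitem{ax} J.~Ax. On Schanuel's conjectures. \emph{Annals of Mathematics} 93:252--268, 1971.

\bibitem{bkp} A.~Bhattacharya, P.~Kar and M.~Pal. On low distortion embeddings of statistical distance measures into low dimensional spaces. arXiv:0909.3169, 2009.

\bibitem{bnn} J.-D.~Boissonnat, F.~Nielsen and R.~Nock. Bregman Voronoi diagrams. \emph{Discrete \& Computational Geometry} 44:281--307, 2010.

\bibitem{dg} L.~Danzer and B.~Gr\"unbaum. \"Uber zwei Probleme bez\"uglich konvexer K\"orper von P.~Erd\H{o}s und von V.~L.~Klee. \emph{Mathematische Zeitschrift} 79:95--99, 1962.

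\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{gv} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer, 2004.

\bibitem{huang} G.-B.~Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Transactions on Neural Networks} 14:274--281, 2003.

\bibitem{khov} A.~G.~Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem{ksz} M.~Kwan, L.~Sauermann and Y.~Zhao. Extension complexity of low-dimensional polytopes. \emph{Transactions of the AMS} 375, 2022.

\bibitem{kpv} R.~J.~Kyng, J.~M.~Phillips and S.~Venkatasubramanian. Dimensionality reduction on the simplex. Manuscript, 2010.

\bibitem{moreau} J.-J.~Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C.~R.~Acad.~Sci.~Paris} 255:238--240, 1962.

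\bibitem{cauchy} F.~Nielsen and K.~Okamura. On $f$-divergences between Cauchy distributions. arXiv:2101.12459, 2021.

\bibitem{okuno} A.~Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.

\bibitem{ros} M.~Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific Journal of Mathematics} 65:485--492, 1976.

\bibitem{shitov} Y.~Shitov. Euclidean distance matrices and separations in communication complexity theory. \emph{Discrete \& Computational Geometry} 61, 2019.

\bibitem{wilkie} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the AMS} 9:1051--1094, 1996.

\bibitem{ysj} C.~Yun, S.~Sra and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.

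\end{thebibliography}

\end{document}
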